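\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\mathrm{var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Th}[1]{\Theta_{\geq #1}}

\title{Asymptotic moments of constrained $M$-estimators under convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $M$-estimation with a convex loss and convex constraints, Brunel (2025) described the limit law of the rescaled error and asked whether the mean squared error converges as well. We strengthen this limit theorem to an expansion in $L^p$, for any $p>0$, and we give a necessary and sufficient condition for the expansion to hold for all near minimizers of the empirical risk. The condition involves only a single observation and trimmed means of the loss. It always holds when the constraint set is bounded. In general the answer to the question is negative, even for a weighted median whose mean squared error is finite at every sample size. A companion criterion treats exact minimizers. Neither criterion requires a differentiable population risk. We also show that the limit theorem itself needs an additional assumption, of Lindeberg type, which we identify.
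\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

Let $X,X_0,X_1,\ldots$ be iid random variables in a measurable space $E$, and let $\Theta_0\subseteq\R^d$ be open and convex. Consider a loss $\phi:E\times\Theta_0\to\R$ that is convex in $\theta$, with $\phi(X,\theta)$ integrable for each $\theta$. The population and empirical risks are $\Phi(\theta)=\E[\phi(X,\theta)]$ and $\Phi_n(\theta)=n^{-1}\sum_{i=1}^n\phi(X_i,\theta)$. Both are minimized over a closed convex set $\Theta\subseteq\R^d$ contained in $\Theta_0$. We write $\theta^*$ for a minimizer of $\Phi$, assumed to exist, and $\hat\theta_n$ for a minimizer of $\Phi_n$.

The main result of Brunel \cite[Theorem 7]{brunel} makes three assumptions: $\Phi$ has a positive definite Hessian $S$ at $\theta^*$; the subgradient of the loss at $\theta^*$ has a finite covariance matrix $B$; and the projection $\pi^S_{\Theta-\theta^*}$ has a directional derivative $\Pi$ at $-S^{-1}\nabla\Phi(\theta^*)$. Its conclusion is that
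\begin{equation}\label{eq:weak}
\sqrt n(\hat\theta_n-\theta^*)\longrightarrow\Pi(Z)\quad\text{in distribution},\qquad Z\sim\mathcal N_d(0,S^{-1}BS^{-1}).
\end{equation}
This gives no upper bound on the risk of $\hat\theta_n$. An open question in \cite[Section 4.2]{brunel} asks whether $\hat\theta_n$ has two moments for large $n$, and whether $n\E\|\hat\theta_n-\theta^*\|^2\to\E\|\Pi(Z)\|^2$.

The answer depends on how far one observation can pull the estimator. Let
\[
f(x,\theta)=\phi(x,\theta)-\phi(x,\theta^*),\qquad \Th{r}=\{\theta\in\Theta:\|\theta-\theta^*\|\geq r\}.
\]
Let $Q_\theta$ be the quantile function of the positive part $f(X,\theta)^+$, and let $\Lambda_u(\theta)=u^{-1}\int_0^uQ_\theta(v)\,dv$ be the mean of its lowest fraction $u$. With $\sup\emptyset=0$, set
\[
q_n(x,r)=\sup\big\{u\in(0,1):\ f(x,\theta)+n\Lambda_u(\theta)\leq0\ \text{ for some }\theta\in\Th{r}\big\}.
\]
This is the largest fraction of the population that $x$, given relative weight $1/n$, can outweigh somewhere at distance at least $r$. For $p>0$, our tail condition is
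\begin{equation}\tag{T$_p$}\label{Tp}
n^{1+p/2}\int_M^\infty r^{p-1}\,\E\big[q_n(X,r)^n\big]\,dr\xrightarrow[n\to\infty]{}0\qquad\text{for some }M\geq1.
\end{equation}
It is trivially true when $\Theta$ is bounded. Assuming that the subgradient at $\theta^*$ has $\max(p,2)$ moments, we prove the following.

\begin{enumerate}
\item Under a Lindeberg condition \eqref{L}, the convergence \eqref{eq:weak} comes from an expansion of the estimator. The expansion holds in $L^p$ for all near minimizers if and only if \eqref{Tp} holds, and the same is true of the convergence of $p$-th moments (Theorem~\ref{thm:main}). For bounded $\Theta$, two moments therefore suffice for the convergence of the mean squared error.
\item Without any differentiability, if the rescaled error has a limit law and $B$ is invertible, then \eqref{Tp} is again the exact condition for the moments of near minimizers to converge (Theorem~\ref{thm:nondiff}).
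\item A variant of \eqref{Tp} is necessary and sufficient for exact minimizers when $d=1$. In every dimension, we characterize when exact minimizers have uniformly integrable errors simultaneously over all convex constraints containing $\theta^*$ (Theorem~\ref{thm:exact}).
\item Both parts of the open question have a negative answer in general (Examples~\ref{ex:median} and~\ref{ex:weighted}). Moreover, \eqref{eq:weak} can fail under the three assumptions above if \eqref{L} is omitted (Remark~\ref{rem:assump}).
\end{enumerate}

\subsection{Related works}

Limit laws under convexity go back to \cite{haberman,niemiro,hjort}. For constrained problems, see \cite{geyer,brunel}. The part of our proof that concerns convergence in probability follows \cite{hjort,brunel}, with a truncation added to the variance bound.

General sufficient conditions for the convergence of moments have been obtained from large deviation inequalities for the criterion \cite{ibragimov,yoshida}, from maximal inequalities \cite{nishiyama,kato}, and from moment bounds on estimating functions and their derivatives \cite{negri}. Tail bounds for convex $M$-estimators on the line are in \cite{ferger}. We use neither entropy conditions nor derivatives of the loss away from $\theta^*$, and our condition is also necessary.

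Sharp conditions are known for particular losses. For sample quantiles, moments converge exactly when the tails of the distribution decay at least polynomially \cite{bickel}. Under such a tail condition, Sch\"otz \cite{schoetz} bounds the mean squared error of Fr\'echet medians by $O(1/n)$ in Hadamard spaces. Mourtada \cite{mourtada} bounds the expected risk of ordinary least squares, with the sharp leading constant, under small-ball and fourth moment assumptions. The bounds of \cite{schoetz,mourtada} are non-asymptotic, whereas we identify limits. For linear losses, Yang and Yuan \cite{yang} exhibit failures of uniform integrability under perturbations of the distribution. We know of no earlier necessary and sufficient condition for general convex losses.

Splitting the loss into a linear term and a non-negative remainder, which is then bounded from below only, is a known device; see \cite{mendelson,carmon}. Lemma~\ref{lem:helly} is the leave-one-out argument of Calafiore and Campi \cite{calafiore} for random convex programs. Lemma~\ref{lem:outlier}, which is the main new step, is in the spirit of the single big jump principle for heavy-tailed sums.

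\subsection{Outline}

Section~\ref{sec:lemmas} contains three lemmas, which are combined in Section~\ref{sec:ui} to characterize uniform integrability. Section~\ref{sec:moments} gives the limit theorems and examples, and Section~\ref{sec:U} treats $U$-estimators. The appendix proves that \eqref{L} is necessary for the expansion at an interior point.

\subsection{Notation and standard definitions/assumptions}

\begin{enumerate}
\item The exponent $p>0$ is fixed. In all proofs we translate the parameter so that $\theta^*=0$. For a function $h(x,\theta)$, we write $h_i(\theta)=h(X_i,\theta)$. For positive definite $S$, $\|t\|_S^2=t^\top St$ and $\pi_C^S$ is the projection onto $C$ in this norm.

\item A sequence of \emph{near minimizers} is a sequence of $\Theta$-valued random variables $\tilde\theta_n$ with
\[
\Phi_n(\tilde\theta_n)\leq\Phi_n(\theta^*)\ \text{ a.s.},\qquad n\big(\Phi_n(\tilde\theta_n)-\inf_\Theta\Phi_n\big)\to0\ \text{ in probability}.
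\]
Exact minimizers qualify. Without the first requirement, $\tilde\theta_n$ would be arbitrary on rare events. The error of a near minimizer is at most
\[
\rho_n=\sup\{\|\theta-\theta^*\|:\theta\in\Theta,\ \Phi_n(\theta)\leq\Phi_n(\theta^*)\}\in[0,\infty].
\]
Exact minimizers exist whenever $\rho_n<\infty$.

\item A \emph{score} is a measurable map $g:E\to\R^d$ such that $g(x)$ is a subgradient of $\phi(x,\cdot)$ at $\theta^*$ and $\E[g(X)]^\top(\theta-\theta^*)\geq0$ on $\Theta$. If $\Phi$ is differentiable at $\theta^*$, every measurable subgradient is a score, with mean $\nabla\Phi(\theta^*)$ \cite[Theorem 3]{brunel}. We set $\xi=g-\E[g(X)]$, $B=\var(g(X))$, $Z_n=n^{-1/2}\sum_{i=1}^n\xi(X_i)$ and
\[
D(x,\theta)=f(x,\theta)-g(x)^\top(\theta-\theta^*),\qquad H(x,\theta)=f(x,\theta)-\xi(x)^\top(\theta-\theta^*).
\]
Both functions are convex in $\theta$ and vanish at $\theta^*$. We have $D\geq0$ on $\Theta_0$ and $H\geq D$ on $\Theta$.

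\item The \emph{radial derivative} of the loss is the non-decreasing limit
\[
\psi(x,\theta)=\lim_{\lambda\uparrow1}\frac{f(x,\theta)-f(x,\theta^*+\lambda(\theta-\theta^*))}{1-\lambda}\ \geq f(x,\theta).
\]

\item Variables $V_n\in[0,\infty]$ are \emph{asymptotically uniformly integrable} (a.u.i.) if
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\E[V_n\one_{V_n>K}]=0.
\]
If $V_n\to V$ in distribution, this is equivalent to $\E V_n\to\E V<\infty$ \cite[Theorem 2.20]{vaart}. If $s\geq2$ and $g(X)\in L^s$, then $(\|Z_n\|^s)_n$ is uniformly integrable \cite[Section 7.5]{gut}.

\item We use events $\{\exists\theta\in F:G(\theta)\leq0\}$, where $F$ is closed and $G$ is a random continuous function or a non-decreasing limit of such functions. They are measurable because $F$ is a countable union of compact sets. Likewise $q_n(\cdot,r)$ is measurable, because $\Lambda_u(\theta)$ is continuous in $\theta$ and monotone in $u$. Points of random closed sets are always selected measurably \cite[Chapter 14]{rw}.
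\end{enumerate}

\section{Key lemmas about random convex functions and their sums}\label{sec:lemmas}

\subsection{From pointwise to uniform bounds}

The first lemma replaces a covering argument. Its constant depends neither on the radius nor on a Lipschitz bound, so it can be used far from $\theta^*$.

\begin{lemma}\label{lem:helly}
Let $G_1,\ldots,G_{d+1}$ be iid random convex functions on $\Theta_0$. For all $r>0$,
\[
\PP\Big(\exists\theta\in\Th{r\sqrt d}:\max_jG_j(\theta)\leq0\Big)\leq2d(d+1)\sup_{\theta\in\Th{r}}\PP(G_1(\theta)\leq0).
\]
\end{lemma}

\begin{proof}
The set $\Th{r\sqrt d}$ is covered by the $2d$ closed convex sets $\{\theta\in\Theta:\pm\theta_l\geq r\}$, each contained in $\Th{r}$. Fix one of them, $C$, and let $K_j=\{\theta\in C:G_j(\theta)\leq0\}$. Let $z_j$ be the point of least norm in $\bigcap_{i\neq j}K_i$, when this set is non-empty.

Suppose that $\bigcap_iK_i\neq\emptyset$, and let $z$ be its point of least norm. If no $z_j$ equals $z$, then $\|z_j\|<\|z\|$ for all $j$. Any $d+1$ of the $d+2$ convex sets $K_1,\ldots,K_{d+1},\{\theta:\|\theta\|<\|z\|\}$ then have a common point. By Helly's theorem all of them do, which contradicts the choice of $z$. Hence $z_j\in K_j$ for some $j$. Since $z_j$ is independent of $G_j$, this has probability at most $(d+1)\sup_{\theta\in C}\PP(G_1(\theta)\leq0)$.
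\end{proof}

\subsection{On lower tails of non-negative sums}

The second lemma explains the presence of trimmed means in \eqref{Tp}.

\begin{lemma}\label{lem:tail}
Let $Y_1,Y_2,\ldots$ be iid and non-negative, with quantile function $Q$. Let $\Lambda_u=u^{-1}\int_0^uQ$. Fix $s\in\R$ and let $q_n=\sup\{u\in(0,1):n\Lambda_u\leq s\}$. Then
\[
\PP\Big(\sum_{i=1}^{8n}Y_i\leq s\Big)\leq q_n^n\qquad\text{and}\qquad q_{2n}^n\leq2\,\PP\Big(\sum_{i=1}^nY_i\leq s\Big).
\]
\end{lemma}

\begin{proof}
All terms vanish if $s<0$, so let $s\geq0$. Write $Y_i=Q(U_i)$ with iid uniform $U_i$. Suppose that $2n\Lambda_u\leq s$. Conditionally on $U_1,\ldots,U_n\leq u$, an event of probability $u^n$, the sum $\sum_{i\leq n}Y_i$ has mean at most $s/2$. Markov's inequality gives the second bound.

For the first bound, we may assume $q_n<1$. Take $u\in(q_n,1)$, so that $n\Lambda_u>s$ and $Q(u)\geq\Lambda_u>0$. Put $W_i=(Y_i/Q(u))\wedge1$ and $\lambda=\Lambda_u/Q(u)\leq1$. Then
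\[
\mu:=\E W_1=u\lambda+1-u\geq\max(\lambda,1-u),
\]
and the event of interest implies $\sum_{i\leq8n}W_i\leq n\lambda$.

If $u\geq1/2$, we use $\E e^{-W_1}\leq1-\mu/2$ to bound its probability by $e^{n\lambda-4n\mu}\leq e^{-3n(1-u)}\leq u^n$. If $u<1/2$, we note that $W_i=1$ when $U_i\geq u$, so at least $7n$ of the $U_i$ are below $u$. This has probability at most $\binom{8n}{n}u^{7n}\leq(8eu^6)^nu^n\leq u^n$. Let $u\downarrow q_n$.
\end{proof}

\subsection{Reduction to a single outlier}

For $h\in\{f,\psi\}$, define
\begin{align*}
\alpha_n^h(r)&=\PP\Big(\exists\theta\in\Th{r}:\ \sum_{i=1}^nh_i(\theta)\leq0\Big),\\
\beta_n^h(r)&=\PP\Big(\exists\theta\in\Th{r}:\ h_0(\theta)+\sum_{i=1}^nh_i(\theta)^+\leq0\Big).
\end{align*}
In the second event, only $X_0$ can pull away from $\theta^*$. Note that $\beta_n^h(r)$ is non-increasing in $n$ and in $r$. We call a sequence of functions $a_n\geq0$ \emph{negligible} if $n^{p/2}\int_M^\infty r^{p-1}a_n(r)\,dr\to0$ for some $M\geq1$.

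\begin{lemma}\label{lem:outlier}
Assume that $n\alpha_n^h(1)\to0$. Then $(\alpha_n^h)$ is negligible if and only if $(n\beta_n^h)$ is negligible.
\end{lemma}

\begin{proof}
We drop the superscript $h$ and take $r\geq1$.

\medskip\noindent\underline{Step 1: a lower bound on $\alpha_n$.}
For $0\leq i\leq n$, let $A_i$ be the event that $h_i(\theta)+\sum_{0\leq j\leq n,\,j\neq i}h_j(\theta)^+\leq0$ for some $\theta\in\Th{r}$. Then $\beta_n(r)=\PP(A_0)\leq\PP(\bigcup_iA_i)\leq\alpha_{n+1}(r)$.

Let $w(x)=\PP(A_0\mid X_0=x)$ and $W=\sum_{i=0}^nw(X_i)$. With $0/0=0$, the indicator of $\bigcup_iA_i$ is at least $\sum_iw(X_i)\one_{A_i}/W$. On $\{w(X_0)>0\}$, the Cauchy--Schwarz inequality gives
\[
\E[\one_{A_0}/W\mid X_0]\geq\frac{w(X_0)^2}{\E[W\mid X_0]}\geq\frac{w(X_0)^2}{1+n\beta_n(r)}.
\]
By exchangeability, $\alpha_{n+1}(r)\geq(n+1)\E[w(X)^3]/(1+n\beta_n(r))$. Splitting $X_1,\ldots,X_{3n}$ into three blocks and conditioning on $X_0$ shows that $\beta_{3n}(r)\leq\E[w(X)^3]$. Therefore
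\[
(n+1)\beta_{3n}(r)\leq\big(1+n\alpha_{n+1}(1)\big)\,\alpha_{n+1}(r).
\]
As $\beta_n$ is monotone in $n$, this proves the ``only if'' part. It also shows that $n^2\beta_n(1)\to0$.

\medskip\noindent\underline{Step 2: decomposition by the number of outliers.}
Assume now that
\[
\eta_m:=m^{1+p/2}\int_M^\infty r^{p-1}\beta_m(r)\,dr\to0.
\]
Choose an integer $m_0\geq20$ such that $\eta_m\leq1$ and $30m^2\beta_m(1)\leq1$ for all $m\geq m_0$. Let $\delta=m_0^{-2}$ and, for $1\leq k\leq\delta n$,
\[
m_k=\Big\lceil\frac{n}{16k^2}+\sqrt{\frac nk}\,\Big\rceil\geq m_0.
\]
These integers are non-increasing in $k\geq1$, and
\begin{equation}\label{eq:mk}
km_k\leq\sum_{1\leq j\leq\delta n}m_j\leq n\big(\pi^2/96+2\sqrt\delta+\delta\big)\leq n/4.
\end{equation}

Suppose that $\sum_{i=1}^nh_i(\theta)\leq0$ for some $\theta\in\Th{r}$, and let $N\geq1$ be the number of indices with $h_i(\theta)\leq0$.

If $N>\delta n$, these indices contain $l_n=\lfloor\delta n/(m_0+1)\rfloor$ disjoint groups of size $m_0+1$. Each group realizes the event defining $\beta_{m_0}(r)$. By a union bound over the set of indices, this case has probability at most $2^n\beta_{m_0}(r)^{l_n}$.

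If $N\leq\delta n$, let $s_1\geq\cdots\geq s_N\geq0$ be the corresponding values of $-h_i(\theta)$, and let $\sigma=\sum_{i=1}^nh_i(\theta)^+\leq s_1+\cdots+s_N$. By \eqref{eq:mk}, some $k\leq N$ satisfies $s_k\geq4m_k\sigma/n$. So this case has probability at most $\sum_{1\leq k\leq\delta n}\binom nk\PP(F_k)$, where
\[
F_k=\Big\{\exists\theta\in\Th{r}:\ h_i(\theta)+\frac{4m_k}{n}\sum_{j=k+1}^nh_j(\theta)^+\leq0\ \text{ for }i=1,\ldots,k\Big\}.
\]

\medskip\noindent\underline{Step 3: decoupling the outliers.}
Take $b=\lfloor(n-k)/m_k\rfloor$ disjoint blocks of size $m_k$ in $\{k+1,\ldots,n\}$. By \eqref{eq:mk}, $k+m_k\leq n/2$ and $b\geq n/(2m_k)\geq2k$. To each set of $k$ blocks, listed in order as $J_1,\ldots,J_k$, attach the event
\[
\bigcap_{i=1}^k\Big\{\exists\theta\in\Th{r}:\ h_i(\theta)+\sum_{j\in J_i}h_j(\theta)^+\leq0\Big\}.
\]
By independence, it has probability $\beta_{m_k}(r)^k$. There are $\binom bk\leq(eb/k)^k$ such events.

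At a point $\theta$ that realizes $F_k$, at most $n/(4m_k)\leq b/2$ blocks carry more than a fraction $4m_k/n$ of $\sum_{j>k}h_j(\theta)^+$. So on $F_k$, at least $\binom{\lceil b/2\rceil}{k}\geq(b/(2k))^k$ of the events occur. Markov's inequality yields $\PP(F_k)\leq(2e\beta_{m_k}(r))^k$, and hence
\[
\binom nk\PP(F_k)\leq\big(15n\beta_{m_k}(r)/k\big)^k.
\]
Since $15n\beta_{m_k}(r)/k\leq15m_k^2\beta_{m_k}(1)\leq1/2$, we obtain
\begin{equation}\label{eq:upper}
\alpha_n(r)\leq2^n\beta_{m_0}(r)^{l_n}+30\sum_{1\leq k\leq\delta n}2^{-k}\,n\beta_{m_k}(r).
\end{equation}

\medskip\noindent\underline{Step 4: integration.}
Since $\eta_{m_0}<\infty$, we have $\beta_{m_0}(r)\to0$ as $r\to\infty$. Also, $l_n$ grows linearly in $n$. So there is $M'\geq M$ such that the first term in \eqref{eq:upper} is at most $2^{-n}\beta_{m_0}(r)$ for all $r\geq M'$ and all large $n$. This term is negligible. For the second term,
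\[
n^{p/2}\int_M^\infty r^{p-1}n\beta_{m_k}(r)\,dr\leq(16k^2)^{1+p/2}\eta_{m_k}.
\]
Here $\eta_{m_k}\leq1$, and $\eta_{m_k}\to0$ as $n\to\infty$ for each fixed $k$. Dominated convergence in $k$ ends the proof.
\end{proof}

\section{Uniform integrability}\label{sec:ui}

No differentiability is assumed in this section. We only use a score satisfying the growth condition
\begin{equation}\tag{Q}\label{Q}
\E[H(X,\theta)\wedge1]\geq c_0\|\theta-\theta^*\|^2\quad\text{for some $c_0>0$ and all $\theta\in\Theta$ close to $\theta^*$.}
\end{equation}
Without the truncation at $1$, this would be quadratic growth of $\Phi$ on $\Theta$. When $B$ is invertible, \eqref{Q} is necessary for the rate $n^{-1/2}$; see the proof of Theorem~\ref{thm:nondiff}.

\begin{theorem}\label{thm:ui}
Assume that there is a score with $g(X)\in L^{p\vee2}$ that satisfies \eqref{Q}.
\begin{itemize}
\item[(a)] For every $M>0$ there is $c>0$ such that, for all $n>d$ and $0<t\leq M\sqrt n$,
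\[
\PP(\sqrt n\rho_n\geq t)\leq\PP(\|Z_n\|\geq ct)+2d(d+1)e^{-ct^2}.
\]
In particular, $(\sqrt n(\rho_n\wedge M))^{p\vee2}$ is uniformly integrable and $n\PP(\rho_n\geq1)\to0$.
\item[(b)] The following are equivalent:
\begin{itemize}
\item[(b1)] \eqref{Tp} holds;
\item[(b2)] $(\sqrt n\rho_n)^p$ is a.u.i.;
\item[(b3)] $\|\sqrt n(\tilde\theta_n-\theta^*)\|^p$ is a.u.i.\ for every sequence of near minimizers.
\end{itemize}
In that case, exact minimizers exist almost surely for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) On $\Theta$, the function $H(x,\cdot)$ is non-decreasing along rays from $0$. So \eqref{Q} gives $c_1>0$ such that $\E[H(X,\theta)\wedge1]\geq c_1r^2$ whenever $r\leq M$ and $\theta\in\Th{r/\sqrt d}$. Let $m=\lfloor n/(d+1)\rfloor$. For such $\theta$, Chernoff's bound applied to the variables $H_i(\theta)\wedge1$ gives
\[
\PP\Big(\sum_{i=1}^mH_i(\theta)\leq c_1mr^2/2\Big)\leq e^{-c_1mr^2/8}.
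\]
Apply Lemma~\ref{lem:helly} to $G_j=\sum_{i\in J_j}H_i-c_1mr^2/2$, where $J_1,\ldots,J_{d+1}$ are disjoint blocks of size $m$. With $c=c_1/(16(d+1))$, we get
\begin{equation}\label{eq:local}
\PP\Big(\exists\theta\in\Th{r}:\ \frac1n\sum_{i=1}^nH_i(\theta)\leq cr^2\Big)\leq2d(d+1)e^{-cnr^2},\qquad0<r\leq M.
\end{equation}
If $\rho_n\geq r$, convexity gives $\theta\in\Theta$ with $\|\theta\|=r$ and $\sum_if_i(\theta)\leq0$. Then $n^{-1}\sum_iH_i(\theta)\leq r\|Z_n\|/\sqrt n$. Taking $r=t/\sqrt n$ proves the inequality. Uniform integrability follows from that of $\|Z_n\|^{p\vee2}$. The last claim follows from the uniform integrability of $n(\rho_n\wedge1)^2$.

\medskip\noindent\underline{Equivalence of (b1) and (b2).}
We have $\alpha_n^f(r)=\PP(\rho_n\geq r)$ and
\[
\rho_n^p=(\rho_n\wedge M)^p+(\rho_n^p-M^p)^+,\qquad\E(\rho_n^p-M^p)^+=p\int_M^\infty r^{p-1}\alpha_n^f(r)\,dr.
\]
By (a), statement (b2) holds if and only if $(\alpha_n^f)$ is negligible. By (a) and Lemma~\ref{lem:outlier}, this holds if and only if $(n\beta_n^f)$ is negligible.

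Let $\chi_n(r)=\E[q_n(X,r)^n]$. Conditionally on $X_0=x$, apply Lemma~\ref{lem:tail} to $Y_i=f_i(\theta)^+$ and $s=-f(x,\theta)$. Apply also Lemma~\ref{lem:helly} to the convex functions $f(x,\cdot)+\sum_{i\in J_j}f_i^+$, with blocks of size $8n$. Integrating over $x$ gives
\begin{equation}\label{eq:compare}
\chi_{2n}(r)\leq2\beta_n^f(r),\qquad\beta^f_{8(d+1)n}(r\sqrt d)\leq2d(d+1)\chi_n(r).
\end{equation}
Both $\chi_n$ and $\beta_n^f$ are non-increasing in $n$. So $(n\beta_n^f)$ is negligible if and only if $(n\chi_n)$ is, which is \eqref{Tp}.

\medskip\noindent\underline{Equivalence of (b2) and (b3).}
Statement (b2) implies (b3) because $\|\tilde\theta_n\|\leq\rho_n$. It also implies that $\rho_n<\infty$ almost surely for large $n$.

If (b2) fails, then $n^{p/2}\E[\rho_n^p\one_{\rho_n\geq1}]\not\to0$ by (a). By monotone convergence, the same holds with $\rho_n\wedge R_n$ in place of $\rho_n$, for suitable finite constants $R_n\geq1$. On $\{\rho_n<1\}$, let $\tilde\theta_n$ be an exact minimizer. On $\{\rho_n\geq1\}$, let it be a point of $\Theta$ of norm $\rho_n\wedge R_n$ with $\Phi_n(\tilde\theta_n)\leq\Phi_n(0)$. These are near minimizers by (a), and they violate (b3).
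\end{proof}

We turn to exact minimizers. Let $\tau_n$ be the supremum of $\|\theta-\theta^*\|$ over all $\theta$ that minimize $\Phi_n$ on some closed convex set $K$ with $\theta^*\in K\subseteq\Theta$. It bounds the error under any such constraint, including a data-dependent one.

\begin{theorem}\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:ui}, $(\sqrt n\tau_n)^p$ is a.u.i.\ if and only if $(n\beta_n^\psi)$ is negligible. If $d=1$, this is also equivalent to each of the following:
\begin{itemize}
\item \eqref{Tp} holds with $\psi$ in place of $f$ in the definitions of $\Lambda_u$ and $q_n$;
\item minimizers of $\Phi_n$ on $\Theta$ exist almost surely for large $n$, and $|\sqrt n(\hat\theta_n-\theta^*)|^p$ is a.u.i.\ for every choice of them.
\end{itemize}
\end{theorem}

\begin{proof}
A point $\theta\in\Theta$ minimizes $\Phi_n$ on some admissible $K$ if and only if it does so on the segment $[0,\theta]$. This means that $\sum_i\psi_i(\theta)\leq0$. The set of such points is closed and star-shaped, so $\PP(\tau_n\geq r)=\alpha_n^\psi(r)$. Since $\tau_n\leq\rho_n$, Theorem~\ref{thm:ui}(a) applies to $\tau_n$. The first claim now follows from Lemma~\ref{lem:outlier}, as in the previous proof.

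Let $d=1$. As $\psi(x,\theta)/|\theta|$ is non-decreasing along each ray, only the points $\theta=\pm r$ matter in $\beta_n^\psi(r)$ and $q_n(x,r)$. So \eqref{eq:compare} holds for $\psi$, with a union bound over two points in place of Lemma~\ref{lem:helly}. This gives the first item.

On the line, $\tau_n$ is the supremum of $|\theta|$ over the minimizers of $\Phi_n$ on $\Theta$, and it is infinite if there are none. When minimizers exist, we can therefore choose one with $\tau_n\wedge R_n\leq|\hat\theta_n|\leq\tau_n$, for any constant $R_n$. The second item follows as in the equivalence of (b2) and (b3).
\end{proof}

\begin{remark}\label{rem:gap}
For exact minimizers on one fixed set, \eqref{Tp} is sufficient but need not be necessary, and shrinking the set can destroy the moments. Take $\phi(x,\theta)=\sqrt{1+\theta_1^2}+(x-\theta_2)^2/2$, with $\E X=0$ and $\E X^2<\infty=\E X^4$. On $\R^2$, we have $\hat\theta_n=(0,\bar X_n)$ and $n\E\|\hat\theta_n\|^2=\E X^2$. On $K=\{\theta_1\geq\theta_2^2\}$, which contains $\theta^*=0$, the minimizer solves $\theta_1=\theta_2^2$ and $\theta_2+2\theta_2^3/\sqrt{1+\theta_2^4}=\bar X_n$. Hence $\theta_1\geq\bar X_n^2/9$. Its mean squared error is infinite for every $n$, and so is $\E\rho_n^2$ for $\Theta=\R^2$.
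\end{remark}

The next proposition gives two practical ways to check \eqref{Tp}.

\begin{proposition}\label{prop:check}
Write $r_\theta=\|\theta-\theta^*\|$. Condition \eqref{Tp} holds if there are positive constants $c,C,\gamma,\kappa,\delta$ such that one of the following is true.
\begin{itemize}
\item[(a)] There is a function $A\geq0$ with $A(X)\in L^s$, where $s=\max(p/\kappa,1+p/2)$, such that for all $\theta\in\Th{1}$ and $\varepsilon>0$,
\[
f(\cdot,\theta)\geq-A\,r_\theta^{\gamma-\kappa},\qquad\PP\big(f(X,\theta)\leq\varepsilon r_\theta^\gamma\big)\leq C(\varepsilon^\delta+r_\theta^{-\delta}).
\]
\item[(b)] For all $\theta\in\Th{1}$, we have $f(\cdot,\theta)\geq-Cr_\theta$ and $\PP(f(X,\theta)\leq cr_\theta)\leq Cr_\theta^{-\delta}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $r\geq1$, $\theta\in\Th{r}$ and $4Cr^{-\delta}<u<1$.

In case (b), $Q_\theta\geq cr_\theta$ on $[u/2,u]$, so $\Lambda_u(\theta)\geq cr_\theta/2$. Hence $q_n(x,r)\leq4Cr^{-\delta}$ once $n>2C/c$. For large $M$, the integral $\int_M^\infty r^{p-1}(4Cr^{-\delta})^n\,dr$ decays exponentially in $n$, which gives \eqref{Tp}.

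In case (a), the same reasoning with $\varepsilon=(u/(4C))^{1/\delta}$ gives $\Lambda_u(\theta)\geq\varepsilon r_\theta^\gamma/2$. So $f(x,\theta)+n\Lambda_u(\theta)\leq0$ forces $u\leq(ar^{-\kappa})^\delta$, where $a=C'A(x)/n$ and $C'=2(4C)^{1/\delta}$. For $\delta n\geq s+1$, it follows that
\[
q_n(x,r)^n\leq(4Cr^{-\delta})^n+(1\wedge ar^{-\kappa})^{s+1}.
\]
The first term was handled above. Treating $a\leq1$ and $a>1$ separately, we find $\int_1^\infty r^{p-1}(1\wedge ar^{-\kappa})^{s+1}dr\leq C''a^s(a\wedge1)$. Since $s\geq1+p/2$, the contribution of the second term to \eqref{Tp} is at most a constant times $\E[A(X)^s(1\wedge C'A(X)/n)]$, which tends to $0$.
\end{proof}

\section{Asymptotic moments}\label{sec:moments}

\subsection{Non-differentiable case}

Here the limit law is arbitrary, and $\Phi$ need not be differentiable.

\begin{theorem}\label{thm:nondiff}
Assume that there is a score with $g(X)\in L^{p\vee2}$ and $B$ invertible. Let $\tilde\theta_n$ be near minimizers such that $\sqrt n(\tilde\theta_n-\theta^*)$ converges in distribution to some $V$. Then $\E\|V\|^p<\infty$. If \eqref{Tp} holds, in particular if $\Theta$ is bounded, then
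\[
n^{p/2}\,\E\|\tilde\theta_n-\theta^*\|^p\longrightarrow\E\|V\|^p.
\]
If \eqref{Tp} fails, this convergence fails for some near minimizers that differ from $\tilde\theta_n$ with probability $o(1/n)$.
\end{theorem}

\begin{proof}
We first show that tightness of $\sqrt n\tilde\theta_n$ implies \eqref{Q}. Otherwise, there are $\theta_k\in\Theta\setminus\{0\}$ with $\theta_k\to0$ and $\E[H(X,\theta_k)\wedge1]\leq\|\theta_k\|^2/k^2$. Take $n=\lceil k/\|\theta_k\|^2\rceil$. Then $n\E[H(X,\theta_k)\wedge1]\to0$, so $\sum_{i=1}^nH_i(\theta_k)\to0$ in probability and
\[
\sum_{i=1}^nf_i(\theta_k)=\sqrt n\,Z_n^\top\theta_k+o_\PP(1).
\]
Since $\sqrt n\|\theta_k\|\to\infty$ and $B$ is invertible, this sum is below any fixed constant with probability tending to $1/2$. On the other hand, $H\geq0$ gives
\[
\sum_{i=1}^nf_i(\theta_k)\geq\sum_{i=1}^nf_i(\tilde\theta_n)-o_\PP(1)\geq-\|Z_n\|\,\|\sqrt n\tilde\theta_n\|-o_\PP(1),
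\]
and the right-hand side is tight. This is a contradiction.

So Theorem~\ref{thm:ui} applies. Part (a) gives $\E\|V\|^p<\infty$, and part (b) gives the convergence under \eqref{Tp}. If \eqref{Tp} fails, modify $\tilde\theta_n$ on $\{\rho_n\geq1\}$ as in the last step of its proof.
\end{proof}

\subsection{Differentiable case}

We now state the main result. Twice differentiability at a point means that a second order Taylor expansion holds there.

\begin{theorem}\label{thm:main}
Let $p>0$ and let $g$ be a measurable subgradient of the loss at $\theta^*$. Assume that:
\begin{itemize}
\item[(i)] $\Phi$ is twice differentiable at $\theta^*$, with positive definite Hessian $S$;
\item[(ii)] $g(X)\in L^{p\vee2}$, and
\begin{equation}\tag{L}\label{L}
\E\big[(D(X,\theta)-1)^+\big]=o(\|\theta-\theta^*\|^2)\qquad\text{as }\theta\to\theta^*\text{ in }\Theta_0.
\end{equation}
\end{itemize}
Let $\bar g_n=n^{-1}\sum_{i=1}^ng(X_i)$ and $T_n=\sqrt n\,\pi^S_{\Theta-\theta^*}(-S^{-1}\bar g_n)$. For near minimizers $\tilde\theta_n$, write $t_n=\sqrt n(\tilde\theta_n-\theta^*)$.
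\begin{itemize}
\item[(a)] For all near minimizers and all $M>0$, $\ \E\big\|t_n\one_{\|\tilde\theta_n-\theta^*\|\leq M}-T_n\big\|^p\to0$.
\item[(b)] The expansion $\E\|t_n-T_n\|^p\to0$ holds for all near minimizers if and only if \eqref{Tp} holds.
\item[(c)] Assume also that $\pi^S_{\Theta-\theta^*}$ has a directional derivative $\Pi$ at $-S^{-1}\nabla\Phi(\theta^*)$. Then $t_n\to\Pi(Z)$ in distribution, where $Z\sim\mathcal N_d(0,S^{-1}BS^{-1})$. Moreover,
\[
n^{p/2}\,\E\|\tilde\theta_n-\theta^*\|^p\longrightarrow\E\|\Pi(Z)\|^p
\]
holds for all near minimizers if and only if \eqref{Tp} holds.
\end{itemize}
\end{theorem}

\begin{remark}[on the assumptions of the theorem]\label{rem:assump}
Take $\theta^*=0$.
\begin{itemize}
\item Condition \eqref{L} holds if $f(X,\theta)\in L^2$ for $\theta$ near $0$. Indeed, bounding $D$ by its values at the vertices of a small cube gives $D(X,\theta)\leq A\|\theta\|$ near $0$, with $A\in L^2$. Then $(D-1)^+\leq A^2\|\theta\|^2\one_{A\|\theta\|>1}$. Similarly, \eqref{L} holds if $D(X,\theta)\leq A\|\theta\|^2$ near $0$ with $A\in L^1$.

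\item Theorem 7 of \cite{brunel} is stated without \eqref{L}, but its proof uses square integrability of subgradients at points other than $\theta^*$. An assumption of this kind is needed. Let $\epsilon$ be a uniform sign, let $U$ be independent of $\epsilon$ with density $3u^2$ on $(0,1)$, and take
\[
\phi((\epsilon,U),\theta)=\epsilon\theta+\frac{(|\theta|-U)^+}{3U^2},\qquad\Theta=[-1,1].
\]
Then $\Phi(\theta)=\theta^2/2$ on $\Theta$ and $g=\epsilon$, so the three assumptions of that theorem hold. However, $\Phi_n$ is linear on $\{|\theta|\leq\min_iU_i\}$, and its slope is non-zero with probability tending to one. On that event $|\hat\theta_n|\geq\min_iU_i$, which is of order $n^{-1/3}$. Thus $\sqrt n|\hat\theta_n|\to\infty$ in probability.

\item If $\theta^*$ is interior to $\Theta$ and $B$ is invertible, \eqref{L} is necessary even for $t_n-T_n\to0$ in probability (Proposition~\ref{prop:L}). In that case, given (i) and $g(X)\in L^{p\vee2}$, the expansion in (b) is equivalent to \eqref{L} and \eqref{Tp} together.
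\end{itemize}
\end{remark}

\begin{remark}[on the conclusion of the theorem]
Under \eqref{Tp}, exact minimizers exist almost surely for large $n$, and all the conclusions apply to them. In (c), uniform integrability then gives $\E[\ell(t_n)]\to\E[\ell(\Pi(Z))]$ for every continuous $\ell$ with $|\ell(t)|\leq C(1+\|t\|^p)$. For $p=2$, this covers the rescaled bias and covariance matrix. Parts (a) and (b) require nothing of the boundary of $\Theta$.
\end{remark}

\begin{example}[Constrained least squares]
Let $X=(V,Y)\in\R^d\times\R$ have two moments, let $\phi(X,\theta)=(Y-V^\top\theta)^2/2$, and let $\Theta$ be any closed convex set. Put $e=Y-V^\top\theta^*$, so that $g(X)=-eV$. Assume that $eV\in L^{p\vee2}$. Assume also the small-ball condition of \cite{mourtada}: for some $C,a>0$, $\PP(|V^\top w|\leq t)\leq Ct^a$ for all unit vectors $w$ and all $t>0$.

With $z=V^\top(\theta-\theta^*)$, we have $D=z^2/2$, so (i) and \eqref{L} hold. Next, $f\geq-\|g\|r_\theta$ and $f\geq z^2/4-e^2$. Hence
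\[
\PP(f\leq\varepsilon r_\theta^2)\leq\PP(e^2>r_\theta)+C(4\varepsilon+4/r_\theta)^{a/2}.
\]
Proposition~\ref{prop:check}(a) applies with $\gamma=2$, $\kappa=1$ and $A=\|g\|$, so \eqref{Tp} holds. For $\Theta=\R^d$ and $p=2$, we get $n\E\|\hat\theta_n-\theta^*\|_S^2\to\mathrm{tr}(S^{-1}B)$. The model may be misspecified, and $V$ need not have four moments.
\end{example}

\begin{example}[Geometric median]\label{ex:median}
Let $\phi(x,\theta)=\|x-\theta\|-\|x\|$ and assume (i). Since $|f|\leq r_\theta$, (ii) holds for every $p$. Also $f\geq r_\theta-2\|x-\theta^*\|$. If $\E\|X\|^\delta<\infty$ for some $\delta>0$, Proposition~\ref{prop:check}(b) gives \eqref{Tp} for every $p$, under any constraint.

Conversely, let $\Theta=\R^d$. Then $\hat\theta_n$ lies in the convex hull of the sample, so $\PP(\|\hat\theta_n\|>r)\geq\PP(\pm X^{(l)}>r)^n$ for each coordinate $l$. If $X$ has no moment of positive order, then neither has $\hat\theta_n$, for any $n$. For $d=1$ this is the dichotomy of \cite{bickel}.
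\end{example}

\begin{example}[Weighted median]\label{ex:weighted}
Let $\Theta=\R$ and $\phi(x,\theta)=(1+|x|)|x-\theta|$, where $X$ has density $\frac a2(1+|x|)^{-a-1}$ with $a>2$. The weight $W=1+|X|$ satisfies $\PP(W>w)=w^{-a}$ for $w\geq1$. Here $\theta^*=0$, $S=a$ and $|f|\leq W|\theta|$. So (i) and (ii) hold with $p=2$, and $\sqrt n\hat\theta_n$ is asymptotically normal. Also $\E\hat\theta_n^2\leq\E\max_iX_i^2<\infty$ for all $n$. Yet $n\E\hat\theta_n^2$ converges to the asymptotic variance if and only if $a>4$.

Indeed, $f\geq-W^2$, and $f\geq|\theta|/2$ when $|X|\leq|\theta|/4$. For $a>4$, Proposition~\ref{prop:check}(a) therefore applies with $\gamma=\kappa=1$ and $A=W^2$. For the converse, let $\mu=\E W$. The $n$ events $\{W_i>2n\mu\geq\sum_{j\neq i}W_j\}$ are disjoint. Each has probability at least $(2n\mu)^{-a}/2$ and forces $\hat\theta_n=X_i$. Thus
\[
\E\big[n\hat\theta_n^2\one_{|\hat\theta_n|\geq1}\big]\geq\tfrac12n^2(2n\mu-1)^2(2n\mu)^{-a}\geq c\,n^{4-a}.
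\]
Uniform integrability fails for $a\leq4$, and $n\E\hat\theta_n^2\to\infty$ for $a<4$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Integrability.}
By (i) and \eqref{L}, $\E[D(X,\theta)\wedge1]=\|\theta\|_S^2/2+o(\|\theta\|^2)$. Since $H\geq D$ on $\Theta$, condition \eqref{Q} holds and Theorem~\ref{thm:ui} applies. In particular, $t_n$ is tight.

Let $\Pi_n(z)=\sqrt n\,\pi_\Theta^S(-S^{-1}\nabla\Phi(0)+z/\sqrt n)$, so that $T_n=\Pi_n(-S^{-1}Z_n)$. The map $\Pi_n$ is $1$-Lipschitz for $\|\cdot\|_S$, and $\Pi_n(0)=0$ by the first order condition at $\theta^*$. Hence $\|T_n\|_S\leq\|S^{-1}Z_n\|_S$, and $\|T_n\|^p$ is uniformly integrable.

\medskip\noindent\underline{Quadratic approximation.}
Fix $t\in\R^d$. For large $n$, let $Y_{i,n}=D_i(t/\sqrt n)$, so that $n\E Y_{1,n}\to\|t\|_S^2/2$. For $\eta\in(0,1)$ and small $\theta$, convexity gives $D(x,\theta)\leq\eta D(x,\theta/\eta)$. Therefore $(D(x,\theta)-\eta)^+\leq\eta(D(x,\theta/\eta)-1)^+$, and \eqref{L} yields $n\E(Y_{1,n}-\eta)^+\to0$. Since $\var(Y_{1,n}\wedge\eta)\leq\eta\E Y_{1,n}$,
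\begin{equation}\label{eq:lln}
\E\Big|\sum_{i=1}^n(Y_{i,n}-\E Y_{i,n})\Big|\leq(\eta\,n\E Y_{1,n})^{1/2}+2n\E(Y_{1,n}-\eta)^+.
\end{equation}
Let $n\to\infty$ and then $\eta\to0$. We obtain $\sum_iD_i(t/\sqrt n)\to\|t\|_S^2/2$ in $L^1$. For random convex functions, pointwise convergence in probability is uniform on compact sets \cite[Corollary 1]{brunel}. So the difference between
\[
\hat G_n(t)=\sum_{i=1}^nf_i(t/\sqrt n)\qquad\text{and}\qquad G_n(t)=\sqrt n\,\bar g_n^\top t+\tfrac12\|t\|_S^2
\]
tends to $0$ in probability, uniformly on compact sets.

The point $T_n$ minimizes $G_n$ on $\sqrt n\Theta$, and both $t_n$ and $T_n$ are tight. By strong convexity of $G_n$,
\[
\tfrac12\|t_n-T_n\|_S^2\leq G_n(t_n)-G_n(T_n)=\hat G_n(t_n)-\hat G_n(T_n)+o_\PP(1)\leq o_\PP(1).
\]

\medskip\noindent\underline{Conclusion.}
We have $t_n-T_n\to0$ in probability and $\PP(\|\tilde\theta_n\|>M)\to0$. Moreover, $\|t_n\|\one_{\|\tilde\theta_n\|\leq M}\leq\sqrt n(\rho_n\wedge M)$. So Theorem~\ref{thm:ui}(a) gives (a).

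As $\|T_n\|^p$ is uniformly integrable, $\E\|t_n-T_n\|^p\to0$ if and only if $\|t_n\|^p$ is a.u.i. So Theorem~\ref{thm:ui}(b) gives (b).

In (c), $\Pi_n\to\Pi$ pointwise, hence locally uniformly, these maps being uniformly Lipschitz. Since $-S^{-1}Z_n\to Z$ in distribution, both $T_n$ and $t_n$ converge in distribution to $\Pi(Z)$, which has all moments. Convergence of the $p$-th moment is then equivalent to $\|t_n\|^p$ being a.u.i., and Theorem~\ref{thm:ui}(b) applies again.
\end{proof}

\section{Extension: Convex $U$-estimation}\label{sec:U}

Fix $k\geq1$. Let the loss be a symmetric function of $k$ observations, and let $\Phi_n$ be the corresponding $U$-statistic, as in \cite[Section 5]{brunel}. Define $\Phi,f,g,\xi,D,H$ with $(X_1,\ldots,X_k)$ in place of $X$. Let $\bar g_n$ be the $U$-statistic with kernel $g$.

\begin{theorem}
Under assumptions (i) and (ii), Theorem~\ref{thm:main}(a) holds for $U$-estimators. If moreover $\Theta$ is bounded and $\Pi$ exists, then all near minimizers satisfy
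\[
n^{p/2}\E\|\tilde\theta_n-\theta^*\|^p\longrightarrow k^p\,\E\|\Pi(Z)\|^p,
\]
where $Z\sim\mathcal N_d(0,S^{-1}B_1S^{-1})$ and $B_1=\var(\E[g(X_1,\ldots,X_k)\mid X_1])$.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/k\rfloor$ and $Z_n=\sqrt n(\bar g_n-\nabla\Phi(0))$. A $U$-statistic $U_nh$ is the average, over all permutations $\sigma$ of the sample, of means $V_\sigma h$ of $m$ iid copies of the kernel \cite[Section 5]{hoeffding63}. The proof of Theorem~\ref{thm:main}(a) used independence in three places.

The first is \eqref{eq:local}. If $U_nH(\theta)\leq cr^2/2$ at some $\theta\in\Th{r}$, then $V_\sigma H(\theta)\leq cr^2$ for at least half of the permutations, since $H\geq0$. By \eqref{eq:local} and Markov's inequality, this has probability at most $4d(d+1)e^{-cmr^2}$.

The second is the uniform integrability of $\|Z_n\|^{p\vee2}$. It passes from $\sqrt nV_\sigma\xi$ to $Z_n$ by Jensen's inequality for the convex functions $z\mapsto(\|z\|^{p\vee2}-K)^+$.

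The third is \eqref{eq:lln}, which also holds for a sum of $m$ terms. By the triangle inequality, the centered version of $nU_nD(t/\sqrt n)$ has $L^1$ norm at most $n/m\leq2k$ times its right-hand side.

The rest of the proof is unchanged. Finally, $Z_n\to\mathcal N_d(0,k^2B_1)$ in distribution \cite{hoeffding48}, and $\Pi$ is positively homogeneous.
\end{proof}

\section{Conclusion and future directions}

Within a bounded distance of $\theta^*$, convexity transfers the integrability of the score to the estimator. Further away, the moments are governed by the contest between one observation and the rest of the sample, which \eqref{Tp} measures.

Our criteria are necessary and sufficient for near minimizers, for exact minimizers on the line, and for exact minimizers simultaneously over constraints. For exact minimizers on one fixed unbounded set in dimension $d\geq2$, we prove sufficiency only. Remark~\ref{rem:gap} shows that an exact criterion there cannot be monotone in the constraint set. Unbounded constraints for $U$-estimators are also left open.

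\appendix

\section{On the necessity of the Lindeberg condition}

\begin{proposition}\label{prop:L}
Assume (i) of Theorem~\ref{thm:main}, that $g(X)\in L^2$ with $B$ invertible, and that $\theta^*$ is interior to $\Theta$. If $t_n-T_n\to0$ in probability for one sequence of near minimizers, then \eqref{L} holds.
\end{proposition}

\begin{proof}
Here $\nabla\Phi(0)=0$, and $T_n=-S^{-1}Z_n$ with probability tending to one. The functions $\mathcal D_n(t)=\sum_{i=1}^nD_i(t/\sqrt n)$ are convex and non-negative, with bounded expectations at each $t$. On a cube, their supremum and Lipschitz constant are controlled by their values at the vertices of a larger cube. So they are tight for locally uniform convergence. Let $(W,\mathcal D)$ be a subsequential limit in distribution of $(Z_n,\mathcal D_n)$.

We claim that $W$ and $\mathcal D$ are independent. Fix $s\in\R^d$ and finitely many $v_j\in\R^d$ and $\lambda_j\geq0$. Put
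\[
Y_n=\sum_j\lambda_jD(X,v_j/\sqrt n),\qquad a_n=e^{\mathrm is^\top\xi(X)/\sqrt n}-1,\qquad b_n=e^{-Y_n}-1.
\]
The quantities $n\E Y_n$, $n\E a_n$ and $n\E b_n$ are bounded. For every $\varepsilon>0$,
\[
n\E|a_nb_n|\leq\varepsilon\|s\|\,n\E Y_n+2n\PP(\|\xi(X)\|>\varepsilon\sqrt n),
\]
so $n\E|a_nb_n|\to0$. Hence $(\E[(1+a_n)(1+b_n)])^n-(\E[1+a_n])^n(\E[1+b_n])^n\to0$. The joint Fourier--Laplace transform of the limit therefore factorizes, which proves the claim.

Passing to the limit in the definition of near minimizers shows that $-S^{-1}W$ almost surely minimizes $t\mapsto W^\top t+\mathcal D(t)$. Since $W$ has a positive density and is independent of $\mathcal D$, almost surely $\nabla\mathcal D(t)=St$ for almost every $t$. As $\mathcal D(0)=0$, we get $\mathcal D(t)=\|t\|_S^2/2$. So $\mathcal D_n$ converges to this function in probability, locally uniformly.

Now let $\theta_k\to0$ with $\theta_k\neq0$, and take $n=\lceil\|\theta_k\|^{-2}\rceil$. Along a subsequence, $\sqrt n\theta_k$ converges to some $t$. Then $(\E e^{-D(X,\theta_k)})^n\to e^{-\|t\|_S^2/2}$, and so
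\[
n\E[D(X,\theta_k)\wedge1]\geq n\E\big[1-e^{-D(X,\theta_k)}\big]\longrightarrow\tfrac12\|t\|_S^2=\lim n\E[D(X,\theta_k)].
\]
Thus $n\E(D(X,\theta_k)-1)^+\to0$ along the subsequence. The sequence $(\theta_k)$ was arbitrary, so \eqref{L} holds.
\end{proof}

\end{document}
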